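# The cost of choosing the smoothing parameter in varying coefficient models with uncorrelated errors

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We study the time-varying coefficient model with equally spaced time points and bounded i.i.d. predictors whose second moment matrix is uniformly nonsingular. The errors are independent of the predictors, but among themselves they are only uncorrelated. Smoothing splines of order $m$ have the rates $n^{-2m/(2m+1)}$ and $n^{-4m/(4m+1)}$ on two smoothness classes, with different smoothing parameters. We show that a single estimator can attain both rates, uniformly over the error laws, if and only if the smallest eigenvalue of the covariance matrix of the predictors is at least of order $n^{-1/(2m+1)}\log n$. For every value of this eigenvalue we find the order of the cost of adaptation, and a spline with a data-driven smoothing parameter attains it. In an intermediate regime, and for predictors with independent components, we also find the exact constant.

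*MSC:* 62G08; 62G20; 62C20

*Keywords:* Time-varying coefficient model; Spline smoothing; Adaptive estimation; Uncorrelated errors; Constrained risk inequality

## 1. Introduction

The varying coefficient models of Hastie and Tibshirani (1993) let the coefficients of a linear regression depend smoothly on a further covariate. When that covariate is time, one observes

$$Y_i=X_i\beta(t_i)+\varepsilon_i,\qquad i=1,2,\dots,n, \tag{1.1}$$

with random row vectors $X_i\in\mathbb R^{1\times p}$. Eggermont, Eubank and LaRiccia (2010) analyze the smoothing spline estimator of $\beta$ under two weak assumptions. The errors need only be uncorrelated, and the predictors need only have a nonsingular *second moment* matrix. They obtain the rate $n^{-2m/(2m+1)}$ for coefficients with $m$ derivatives. With $2m$ derivatives, natural boundary conditions and a larger smoothing parameter, the rate becomes $n^{-4m/(4m+1)}$. They leave open whether the smoothing parameters can be chosen nearly optimally from the data.

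In this paper, we show that the answer depends on a quantity that does not appear in their rates: the smallest eigenvalue $\tau^2$ of the *covariance* matrix of the predictors. We take equally spaced time points and bounded i.i.d. predictors, and measure risk in the worst case over uncorrelated errors. Suppose that at $\beta=0$ an estimator is, up to a constant, as accurate as the spline with smoothing parameter $h\ge n^{-1/(2m+1)}$. Then its maximal risk over a Sobolev ball of order $m$ is at least of order

$$n^{-2m/(2m+1)}+\frac{\log(1+n\tau^2h^{2m})}{n\tau^2}. \tag{1.2}$$

This holds for all estimators, and a spline with a data-driven smoothing parameter attains it. It follows that the two rates can be had together exactly when $\tau^2$ is at least of order $n^{-1/(2m+1)}\log n$. When the second term of (1.2) dominates and its logarithm diverges, the lower bound holds with the constant $\sigma^2/m$, where $\sigma^2$ is the error variance. This constant is exact for predictors with independent components, in particular for $p=1$.

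For ordinary regression with independent errors, adaptation in $L^2$ is free of cost under suitable moment conditions. See Craven and Wahba (1979) and Li (1986) for cross-validated splines, Efromovich and Pinsker (1984) for sharp adaptation, and Baraud (2000) for weak moment conditions. Klopp and Pensky (2015) give minimax and adaptive results for varying coefficient models with independent errors. Correlated errors are known to mislead bandwidth selectors, see Opsomer et al. (2001). In our setting there is no correlation, and the lower bounds hold even if the error covariance is known.

The closest precedent for the role of the predictors is Yang (2001), who shows that a random design can remove much of the effect of dependent errors on the minimax rate. Caron Parte et al. (2026) construct adaptive estimators for random designs and dependent Gaussian errors. In our problem the minimax rate does not depend on $\tau$ at all, and the design governs only the cost of adaptation. Logarithmic costs are familiar from estimation at a point, see Lepski (1990) and Brown and Low (1996), and our lower bound uses their change of measure. To our knowledge, the trade-off (1.2), its threshold and its constant are new.

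Section 2 contains the assumptions and results. Section 3 explains where (1.2) comes from and collects what we need about splines. In Section 4 we derive the theorems from three lemmas, which are proved in Sections 5–7.

## 2. The problem, assumptions and main results

In (1.1), let $t_i=i/n$. The predictors $X_1,\dots,X_n$ are i.i.d. Their law may depend on $n$, subject to

$$|X_i|\le\kappa,\qquad \Omega=\mathbb E[X_i^\top X_i]\ge\rho I, \tag{2.1}$$

for fixed positive $\kappa$ and $\rho$. Here $|\cdot|$ is the Euclidean norm. We put

$$\mu=\mathbb E[X_i],\qquad \Sigma=\Omega-\mu^\top\mu,\qquad \tau^2=\text{the smallest eigenvalue of }\Sigma .$$

A model with an intercept has $\tau=0$. The vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$ is independent of the predictors, and for a fixed $\sigma>0$,

$$\mathbb E[\varepsilon]=0,\qquad \mathbb E[\varepsilon\varepsilon^\top]=\sigma^2I. \tag{2.2}$$

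Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the $L^2(0,1)$ norm and inner product of $\mathbb R^p$-valued functions. The risk of an estimator $b$ is

$$R(b,\beta)=\sup\ \mathbb E\|b-\beta\|^2,$$

where, for each $n$, the supremum is over all error laws satisfying (2.2). For an integer $m\ge1$ and a fixed $M>0$, let

$$\mathcal F_m=\{\beta\in(W^{m,2}(0,1))^p:\ \|\beta\|^2+\|\beta^{(m)}\|^2\le M^2\}.$$

Let $\mathcal F_{2m}$ consist of those $\beta\in\mathcal F_m\cap(W^{2m,2}(0,1))^p$ with $\|\beta^{(2m)}\|\le M$ and $\beta^{(k)}(0)=\beta^{(k)}(1)=0$ for $m\le k<2m$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m,p,\kappa,\rho,\sigma,M$.

The smoothing spline $b^h$ minimizes

$$\frac1n\sum_{i=1}^n|Y_i-X_ib(t_i)|^2+h^{2m}\|b^{(m)}\|^2 .$$

As a safeguard, we set $b^h=0$ unless

$$\sum_{i=1}^n|X_iP(t_i)|^2\ge\|P\|^2\quad\text{for all vector polynomials }P\text{ of degree}<m. \tag{2.3}$$

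Condition (2.3) fails with exponentially small probability, but bounds in expectation, including those of Eggermont et al. (2010), need some such safeguard. To see this, take $p=1$ and $\mathbb P[X_i\le u]=1/\log(e/u)$ for $0<u\le1$. The unmodified spline is linear in the responses and reproduces constants, so its integral has conditional variance at least $\sigma^2/\sum X_i^2$. This has infinite expectation for every $n$.

Let $\beta_h$ minimize $\langle\Omega(\beta-f),\beta-f\rangle+h^{2m}\|f^{(m)}\|^2$ over $f$, and put

$$r(h,\beta)=\|\beta-\beta_h\|^2+(nh)^{-1},\qquad h_*=n^{-1/(2m+1)}.$$

For $h_*\le h\le1$ and $\beta\in\mathcal F_m$, the spline has risk at most $Cr(h,\beta)$, see Section 3. The first term of $r(h,\beta)$ is at most $Ch^{2m}$ on $\mathcal F_m$ and at most $Ch^{4m}$ on $\mathcal F_{2m}$. Finally, let

$$\nu=n\tau^2h^{2m},\qquad \Phi=\frac{\log(1+\nu)}{n\tau^2}=h^{2m}\,\frac{\log(1+\nu)}{\nu},$$

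with $\Phi=h^{2m}$ when $\tau=0$.

**Theorem 1** (The cost of adaptation). *Assume (2.1)–(2.2). For all large $n$ and all $h\in[h_*,1]$, the following hold.*

(a) *For each $L>0$ there is a $c_L>0$, depending only on $L$ and the fixed constants, such that every estimator $b$ with $R(b,0)\le L(nh)^{-1}$ satisfies*

$$\sup_{\beta\in\mathcal F_m}R(b,\beta)\ge c_L\,(h_*^{2m}+\Phi).$$

(b) *There is a data-driven $\hat h$, constructed using $h$ and $\tau$, such that*

$$R(b^{\hat h},\beta)\le C\min\{r(h,\beta),\ h_*^{2m}+\Phi\}\quad\text{for all }\beta\in\mathcal F_m .$$

**Corollary 1** (The threshold). *Assume (2.1)–(2.2). There are estimators with*

$$\sup_{\mathcal F_m}R(b,\beta)=\mathcal O(n^{-2m/(2m+1)})\quad\text{and}\quad\sup_{\mathcal F_{2m}}R(b,\beta)=\mathcal O(n^{-4m/(4m+1)})$$

*if and only if*

$$\liminf_{n\to\infty}\ \frac{\tau^2\,n^{1/(2m+1)}}{\log n}>0. \tag{2.4}$$

*In that case one may take $b=b^{\hat h}$, with $\hat h$ computed from the data and $m$ alone.*

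If the law of the predictors does not depend on $n$, then (2.4) says that $\Sigma$ is nonsingular.

**Theorem 2** (The exact constant). *Assume (2.1)–(2.2), and let $h\in[h_*,1]$ be such that $\nu\to\infty$ and $\Phi/h_*^{2m}\to\infty$.*

(a) *All estimators with $R(b,0)=\mathcal O((nh)^{-1})$ satisfy*

$$\sup_{\beta\in\mathcal F_m}R(b,\beta)\ge(1-o(1))\,\frac{\sigma^2}{m}\,\Phi .$$

(b) *Suppose that the components of $X_i$ are independent. For every $\eta>0$ there are a constant $C_\eta$ and a data-driven $\hat h$, constructed using $h$, $\mu$ and $\Sigma$, such that for large $n$,*

$$R(b^{\hat h},\beta)\le\min\Big\{C_\eta\,r(h,\beta),\ (1+\eta)\,\frac{\sigma^2}{m}\,\Phi\Big\}\quad\text{for all }\beta\in\mathcal F_m .$$

None of the rules uses $\sigma$ or $M$. The lower bounds allow the estimator to know both, as well as the law of the predictors.

As an example, take cubic splines ($m=2$), $p=1$ and $\tau^2=n^{-\alpha}$ with $1/5\le\alpha<5/9$. Among estimators that keep the rate $n^{-8/9}$ on $\mathcal F_4$, the best maximal risk on $\mathcal F_2$ is, up to a factor arbitrarily close to one,

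$$\tfrac12\sigma^2\big(\tfrac59-\alpha\big)\,n^{\alpha-1}\log n .$$

## 3. The setting

We begin with an informal account of the case $p=1$, $X_i=1+\tau z_i$, where the $z_i$ are random signs. Then

$$Y_i=\beta(t_i)+\tau z_i\beta(t_i)+\varepsilon_i .$$

The class $\mathcal F_m$ contains about $a^{-1/m}$ bumps of norm $a$ with disjoint supports. Condition (2.2) allows the errors to contain each of these bumps with probability of order $(na^2)^{-1}$. The errors cannot imitate the term $\tau z_i\beta(t_i)$, which gives a log-likelihood ratio of about $n\tau^2a^2/(2\sigma^2)$ in favor of a real bump. An estimator that responds to real bumps should therefore have risk at least

$$a^{-1/m}\cdot(na^2)^{-1}\cdot a^2\cdot\exp\big(-n\tau^2a^2/(2\sigma^2)\big)$$

at $\beta=0$. Equating this to $(nh)^{-1}$ suggests both theorems.

For the upper bounds, we test whether the extra detail in a rougher fit is real, using only the randomness of the predictors. The difficulty is that the errors may be very large exactly where the rougher fit is wrong. For this reason, both of our tests clip the residuals.

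We now turn to the tools. Following Eggermont et al. (2010), we use the norms $\|f\|_\lambda^2=\|f\|^2+\lambda^{2m}\|f^{(m)}\|^2$ for $0<\lambda\le1$, and the standard inequalities

$$\|f\|_\infty\le C\lambda^{-1/2}\|f\|_\lambda,\qquad\|f'\|\le C\lambda^{-1}\|f\|_\lambda. \tag{3.1}$$

Call $s_1,\dots,s_N\in[0,1]$ a *regular grid* if $N\asymp n$ and $|s_k-k/N|\le C/n$. For such a grid, write $\|f\|_N^2=N^{-1}\sum_k|f(s_k)|^2$. Comparing $f$ with the step function equal to $f(s_k)$ on $((k-1)/N,k/N]$ gives

$$\Big|\frac1N\sum_kf(s_k)-\int_0^1f\Big|\le\frac Cn\int_0^1|f'|,\qquad\big|\,\|f\|_N-\|f\|\,\big|\le\frac Cn\|f'\|. \tag{3.2}$$

The bias $d_\lambda=\beta-\beta_\lambda$ satisfies, for all $f$,

$$\langle\Omega d_\lambda,f\rangle+\lambda^{2m}\langle d_\lambda^{(m)},f^{(m)}\rangle=\lambda^{2m}\langle\beta^{(m)},f^{(m)}\rangle .$$

Taking $f=d_\lambda$ and using (3.1), we get on $\mathcal F_m$

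$$\|d_\lambda\|_\lambda\le C\lambda^m,\qquad\|d_\lambda\|_\infty+\|d_\lambda'\|\le C. \tag{3.3}$$

On $\mathcal F_{2m}$, integration by parts on the right gives $\|d_\lambda\|\le C\lambda^{2m}$. As in any penalized minimization, the residual $\langle\Omega d_\lambda,d_\lambda\rangle$ is nondecreasing in $\lambda$. Hence $\|d_\lambda\|\le C\|d_h\|$ for $\lambda\le h$.

Fix an integer $q\ge2$. The *pilot* spline $\tilde b^\lambda$ is defined like $b^\lambda$, but from the observations with $i\equiv1\pmod q$. Constants in statements about the pilot may depend on $q$.

**Lemma 1.** *For large $n$, all $\lambda\in[h_*,1]$, all $\beta\in\mathcal F_m$ and all error laws (2.2),*

$$\mathbb E\|b^\lambda-\beta_\lambda\|_\lambda^2+\mathbb E\|\tilde b^\lambda-\beta_\lambda\|_\lambda^2\le C(n\lambda)^{-1}.$$

**Proof.** The same argument applies to both splines, so we treat $b^\lambda$. Let

$$Q(f,g)=\frac1n\sum_i(X_if(t_i))(X_ig(t_i))+\lambda^{2m}\langle f^{(m)},g^{(m)}\rangle .$$

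Divide $[0,1]$ into $\lceil1/\lambda\rceil$ equal intervals $I$. Let $G$ be the event that

$$\frac1n\sum_{t_i\in I}|X_iP(t_i)|^2\ge\frac\rho2\int_I|P|^2$$

for all these $I$ and all vector polynomials $P$ of degree less than $m$. In an orthonormal polynomial basis on $I$, the quadratic form on the left has a matrix of fixed size with mean $\Omega\otimes I_m+\mathcal O((n\lambda)^{-1})$. Each entry is a sum of $\mathcal O(n\lambda)$ independent terms of size $\mathcal O((n\lambda)^{-1})$. By Hoeffding's inequality, $\mathbb P[G^c]\le C\lambda^{-1}e^{-cn\lambda}$.

The Taylor polynomial $P$ of $f$ on $I$ satisfies $\sup_I|f-P|^2\le|I|^{2m-1}\int_I|f^{(m)}|^2$. Summing over $I$ shows that on $G$ we have $Q(f,f)\ge c\|f\|_\lambda^2$, and that (2.3) holds. Whenever (2.3) holds, Taylor's formula on $[0,1]$ gives the cruder bound $Q(f,f)\ge cn^{-2}\|f\|_\lambda^2$.

Under (2.3), the normal equations give $Q(b^\lambda-\beta_\lambda,f)=\ell(f)$, where

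$$\ell(f)=\frac1n\sum_i\theta_i^\top f(t_i)+\Big\{\frac1n\sum_if(t_i)^\top\Omega d_\lambda(t_i)-\langle\Omega d_\lambda,f\rangle\Big\}$$

and $\theta_i=X_i^\top\varepsilon_i+(X_i^\top X_i-\Omega)d_\lambda(t_i)$. By (3.1)–(3.3), the term in braces is at most $Cn^{-1}\|f\|_\lambda$ in absolute value.

For the first term we use the reproducing kernel argument of Eggermont et al. (2010, Theorem 2). The $\theta_i$ are centered and mutually uncorrelated, with bounded second moments. By (3.1), point evaluations have squared norm at most $C/\lambda$. So the dual norm satisfies $\mathbb E\|\ell\|_*^2\le C(n\lambda)^{-1}$, which proves the bound on $G$.

For every value of the predictors, the triangle inequality gives $\mathbb E[\|\ell\|_*^2\mid X]\le Cn$. Also $\|\beta_\lambda\|_\lambda\le C$, which covers the case where (2.3) fails. Thus $G^c$ contributes at most $Cn^5\,\mathbb P[G^c]=o(1/n)$. $\square$

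Our rules choose between two values with $h_*\le\lambda\le h\le1$. We write

$$d=d_h,\qquad\delta=\beta-\tilde b^h,\qquad D=\tilde b^\lambda-\tilde b^h,\qquad\Delta=\|d\|_N,$$

for a regular grid to be specified. The function $D$ is observable, and $d$ is not random. Lemma 1 and the preceding remarks give

$$\mathbb E\|\delta\|_N^2\le Cr(h,\beta),\qquad\mathbb E\|D\|_N^2\le C\,(h/\lambda)\,r(h,\beta). \tag{3.4}$$

Let $f$ be any of $\delta-d$, $D-d$ and $b^\lambda-b^h-d$. Since $(n\lambda)^{-1}\le\lambda^{2m}$, we have $\mathbb E\|f\|_\lambda^2\le C\lambda^{2m}$, and hence

$$\mathbb E\|f\|^2+\mathbb E\|f\|_N^2\le C\lambda^{2m},\qquad\mathbb E\|f\|_\infty^2\le C\lambda^{2m-1}. \tag{3.5}$$

In particular, $\mathbb E\|\delta\|_\infty^2\le C$. Finally, for any random $\hat h\in\{\lambda,h\}$, Lemma 1 and Minkowski's inequality give

$$\mathbb E\|b^{\hat h}-\beta\|^2\le C\lambda^{2m}+\big(\Delta\,\mathbb P[\hat h=h]^{1/2}+C\lambda^m\big)^2. \tag{3.6}$$

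## 4. The proofs of Theorems 1 and 2

We first state the lower bound and the properties of the two rules, and then deduce the theorems.

**Lemma 2.** *There is a constant $a_0>0$ such that for each $\eta\in(0,1)$, all large $n$ and all $a\in[h_*^m,a_0]$, every estimator with $\sup_{\mathcal F_m}R(b,\beta)\le(1-\eta)^2a^2$ satisfies*

$$R(b,0)\ge c_\eta\,n^{-1}a^{-1/m}\exp\Big(-\frac{(1+\eta)\,n\tau^2a^2}{2\sigma^2}\Big).$$

**Lemma 3.** *Let $h_*\le\lambda\le h\le1$. There is a rule $\hat h\in\{\lambda,h\}$, using only the data, $m$, $\lambda$ and $h$, such that for large $n$ and all $\beta\in\mathcal F_m$,*

$$R(b^{\hat h},\beta)\le C\min\Big\{r(h,\beta),\ \lambda^{2m}+\frac{1+\log(h/\lambda)}{n\tau^2}\Big\}.$$

**Lemma 4.** *Under the assumptions of Theorem 2(b), fix $q\ge2$ and $0<\eta\le1/20$. There is a rule $\hat h$ such that for large $n$, uniformly in $\beta\in\mathcal F_m$,*

$$R(b^{\hat h},\beta)\le\min\Big\{C_{q,\eta}\,r(h,\beta),\ \frac{q+o(1)}{(q-1)(1-10\eta)^2}\,\frac{\sigma^2}m\,\Phi\Big\}.$$

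**Proof of Theorem 1.** For part (a), we use a classical result. In equispaced regression with i.i.d. Gaussian errors, the minimax $L^2$ risk over a Sobolev ball of order $m$ is at least $ch_*^{2m}$, see Tsybakov (2009, Section 2.6). Our data, with $\beta=(f,0,\dots,0)^\top$ and Gaussian errors, can be generated from the observations $f(t_i)+N(0,\sigma^2/\kappa^2)$: multiply by the first component of $X_i$ and add Gaussian noise. So the bound $ch_*^{2m}$ applies to every estimator here.

Now put $a^2=\theta\Phi$, where $0<\theta\le\min\{a_0^2,\sigma^2/(4m)\}$ will depend on $L$. Since $\Phi\le1$, we have $a\le a_0$. If $a<h_*^m$, the classical bound suffices. Otherwise, suppose that $\sup_{\mathcal F_m}R(b,\beta)\le a^2/4$. Lemma 2 with $\eta=1/2$ gives

$$L\ge c\,\theta^{-1/(2m)}\Big(\frac{\nu}{\log(1+\nu)}\Big)^{1/(2m)}(1+\nu)^{-\theta/\sigma^2}\ge c\,\theta^{-1/(2m)},$$

because $\nu/\log(1+\nu)\ge(1+\nu)^{1/2}$, the ratio being read as 1 at $\nu=0$. This is false for small $\theta$, which proves (a).

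For part (b), apply Lemma 3 with $\lambda^{2m}=\max\{h_*^{2m},\Phi\}$. If $\nu\le1$, then $r(h,\beta)\le Ch^{2m}\le C\Phi$. If $\nu>1$, then $(h/\lambda)^{2m}\le\nu/\log(1+\nu)$, so that $1+\log(h/\lambda)\le C\log(1+\nu)$. In both cases (b) follows. $\square$

**Proof of Corollary 1.** Take $h=n^{-1/(4m+1)}$, and put $u=\tau^2n^{1/(2m+1)}$. Then $(h/h_*)^{2m}=n^\gamma$ for some $\gamma>0$, and

$$\Phi/h_*^{2m}=u^{-1}\log(1+un^\gamma).$$

This decreases in $u$. For fixed $\theta>0$ and large $n$, its value at $u=\theta\log n$ is at least $\gamma/\theta$. So it is unbounded if (2.4) fails. Since $0\in\mathcal F_{2m}$, Theorem 1(a) then rules out the two rates holding together. If (2.4) holds, Lemma 3 with $\lambda=h_*$ gives both rates. $\square$

**Proof of Theorem 2.** Fix $\eta\in(0,1)$ and put $a^2=(1-\eta)\sigma^2\Phi/m$. Then $h_*^m\le a\le a_0$ for large $n$. If $\sup_{\mathcal F_m}R(b,\beta)\le(1-\eta)^2a^2$ along a subsequence, then along it Lemma 2 gives

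$$nh\,R(b,0)\ge c_\eta\Big(\frac{\nu}{\log(1+\nu)}\Big)^{1/(2m)}(1+\nu)^{-(1-\eta^2)/(2m)}\longrightarrow\infty .$$

This contradicts the assumption on $b$. Since $\eta$ is arbitrary, (a) follows. Part (b) is Lemma 4 with $q$ large and $\eta$ small. $\square$

## 5. Gaussian mixtures

**Proof of Lemma 2.** Let $v$ be a unit vector with $v^\top\Sigma v=\tau^2$. Fix a smooth scalar function $\varphi$ supported in $(0,1)$ with $\|\varphi\|=1$. With $K=\lfloor(a_0/a)^{1/m}\rfloor$, put

$$f_k(t)=aK^{1/2}\varphi(Kt-k+1),\qquad k=1,\dots,K.$$

These functions have disjoint supports, $\|f_k\|=a$ and $\|f_k\|_\infty\le C$. For $a_0$ small enough, $f_kv\in\mathcal F_m$. Since $K\le C/h_*$, (3.2) gives $\sum_if_k(t_i)^2=(1+o(1))na^2$, uniformly in $k$ and $a$.

The vectors $\gamma_k=\big((\mu v)f_k(t_i)\big)_{i\le n}$ are orthogonal, and $|\gamma_k|^2\le2\kappa^2na^2$. Let

$$\pi=\min\Big\{\frac{\sigma^2}{8\kappa^2na^2},\frac1{4K}\Big\},\qquad\Gamma=\sigma^2I-\frac{2\pi}{1-2K\pi}\sum_k\gamma_k\gamma_k^\top .$$

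The matrix $\Gamma$ is positive semidefinite, because $4\pi|\gamma_k|^2\le\sigma^2$. Consider the error law

$$\pi\sum_k\big\{N(\gamma_k,\sigma^2I)+N(-\gamma_k,\sigma^2I)\big\}+(1-2K\pi)\,N(0,\Gamma). \tag{5.1}$$

It has mean zero and covariance $\sigma^2I$, so it satisfies (2.2). Let $Q_k$ be the law of the data when $Y\sim N(\gamma_k,\sigma^2I)$, independently of the predictors. By (5.1),

$$R(b,0)\ge\pi\sum_k\mathbb E_{Q_k}\|b\|^2. \tag{5.2}$$

Let $P_k$ be the law of the data when $\beta=f_kv$ and the errors are i.i.d. Gaussian. By the hypothesis and Markov's inequality,

$$P_k\big[\|b\|\le\eta a/2\big]\le\frac{(1-\eta)^2}{(1-\eta/2)^2}\le1-\frac\eta2. \tag{5.3}$$

Under $P_k$, and given the predictors, $\Lambda=\log(dP_k/dQ_k)$ has the law $N(V/2,V)$, where

$$V=\sigma^{-2}\sum_i\big((X_i-\mu)v\big)^2f_k(t_i)^2 .$$

The summands are independent, nonnegative and bounded, so $\operatorname{Var}V\le C\,\mathbb EV$. Hence $\operatorname{Var}\Lambda\le C\,\mathbb EV$. Also $\mathbb EV=(1+o(1))n\tau^2a^2/\sigma^2$. By Chebyshev's inequality, outside an event of $P_k$-probability at most $\eta/4$,

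$$\Lambda\le\tfrac12\mathbb EV+C_\eta(\mathbb EV)^{1/2}\le\Lambda_0,\qquad\text{where }\ \Lambda_0=\frac{(1+\eta)n\tau^2a^2}{2\sigma^2}+C_\eta' .$$

Together with (5.3), this gives $Q_k[\|b\|>\eta a/2]\ge(\eta/4)e^{-\Lambda_0}$. Then (5.2) yields $R(b,0)\ge c_\eta K\pi a^2e^{-\Lambda_0}$. Finally, since $a\ge h_*^m$,

$$K\pi a^2\ge c\min\{K/n,\,a^2\}\ge c\,n^{-1}a^{-1/m}.\qquad\square$$

Each coordinate of (5.1) is a mixture of normal laws with bounded means and variances. Thus, bounds on the higher moments of the individual errors, if compatible with such mixtures, would not change the lower bounds.

## 6. Random signs

Let $\psi_T(y)=\max\{-T,\min\{y,T\}\}$, applied to vectors coordinate by coordinate. The rule of Lemma 3 combines clipping, as in the robust tests of Huber (1965), with randomization within pairs. Cramer's rule separates the $p$ coefficients, a device also used in adaptive control, see Aranovskiy et al. (2017).

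**Proof of Lemma 3.** *The rule.* Take $q=2$, $N=\lfloor n/(4p)\rfloor$ and $s_k=4pk/n$. The $k$-th group consists of the $2p$ even indices in $(4p(k-1),4pk]$, arranged in $p$ fixed pairs $(i,i')$. Let $Z_k$ be the $p\times p$ matrix with rows $X_i-X_{i'}$, and let $y_k$ be the vector with entries $Y_i-Y_{i'}$. Put

$$A_k=|\det Z_k|,\qquad J_k=A_kZ_k^{-1},\qquad W=\sum_kA_k^2,$$

with $J_k=0$ if $Z_k$ is singular. By Cramer's rule, $J_k$ is bounded. Let $g_k=A_kD(s_k)$ and $g=(g_1,\dots,g_N)\in\mathbb R^{pN}$. Define

$$x=1+2m\log\frac h\lambda,\qquad T=\frac{|g|}{6\sqrt{px}},\qquad S=\sum_kg_k^\top\psi_T\big(J_ky_k-A_k\tilde b^h(s_k)\big).$$

We set $\hat h=\lambda$ if

$$S>\tfrac12|g|^2,\qquad W\ge1,\qquad W\|b^\lambda-b^h\|^2\le32|g|^2, \tag{6.1}$$

and $\hat h=h$ otherwise.

*Symmetry.* We have $y_k=Z_k\beta(s_k)+z_k+w_k$, where $z_k$ and $w_k$ have the entries

$$(X_i-X_{i'})\Big(\frac{\beta(t_i)+\beta(t_{i'})}2-\beta(s_k)\Big)\quad\text{and}\quad(X_i+X_{i'})\frac{\beta(t_i)-\beta(t_{i'})}2+\varepsilon_i-\varepsilon_{i'},$$

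respectively. Since $\|\beta'\|\le C$, we have $\sum_k|z_k|^2\le C/n$. The argument of $\psi_T$ equals $u_k+\xi_k$, where

$$u_k=A_k\delta(s_k)+J_kz_k,\qquad\xi_k=J_kw_k .$$

Write $u=(u_1,\dots,u_N)$.

Now interchange $X_i$ and $X_{i'}$ in all pairs of group $k$, leaving the errors in place. This preserves the joint law of predictors and errors. It fixes $A_k$, $g_k$ and $u_k$, and it changes the sign of $\xi_k$. Let $\mathcal G$ be generated by the errors, the predictors outside the groups, and the predictors of each group up to this interchange. Given $\mathcal G$, the $\xi_k$ are fixed vectors multiplied by independent random signs.

Since $\psi_T$ is odd and has difference quotients in $[0,1]$,

$$\mathbb E[S\mid\mathcal G]=\sum_{k,j}\theta_{kj}\,g_{kj}\,u_{kj},\qquad0\le\theta_{kj}\le1, \tag{6.2}$$

with $\theta_{kj}=1$ whenever $|u_k|+|\xi_k|\le T$. The $k$-th term of $S$ is at most $\sqrt p\,T|g_k|$ in absolute value. So, for $g\ne0$ and either sign, Hoeffding's inequality gives

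$$\mathbb P\big[\pm(S-\mathbb E[S\mid\mathcal G])\ge\tfrac14|g|^2\ \big|\ \mathcal G\big]\le e^{-x}. \tag{6.3}$$

*The first bound.* If $|g|>4|u|$, then (6.2) is at most $|g|^2/4$. By (6.3), the event $\hat h=\lambda$ then has conditional probability at most $e^{-x}$. The last two conditions in (6.1) therefore give

$$\mathbb E\|b^{\hat h}-b^h\|^2\le C\,\mathbb E\Big[\frac{|u|^2+e^{-x}|g|^2}{W}\,\mathbf 1\{W\ge1\}\Big].$$

The $A_k$ are i.i.d., so $\mathbb E[A_k^2W^{-1}\mathbf 1\{W\ge1\}]\le1/N$. They are also independent of $(\delta,D)$. Thus the right hand side is at most

$$C\big(\mathbb E\|\delta\|_N^2+n^{-1}+e^{-x}\,\mathbb E\|D\|_N^2\big).$$

By (3.4) and $e^{-x}\le\lambda/h$, this is at most $Cr(h,\beta)$. Together with Lemma 1, this proves the first bound.

*The second bound.* We may assume $\tau>0$. Put $B=\lambda^{2m}+x/(n\tau^2)$. By (3.6), it suffices to show that

$$\mathbb P[\hat h=h]\le CB/\Delta^2. \tag{6.4}$$

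For this we may assume $\Delta^2\ge C_0B$, with $C_0$ a large constant.

The rows of $Z_k$ are i.i.d. with second moment matrix $2\Sigma$. Expanding the determinant gives $\mathbb EA_k^2=p!\det(2\Sigma)$. Since $\Omega-\Sigma$ has rank at most one, all eigenvalues of $\Sigma$ except possibly the smallest are at least $\rho$. Hence $\bar w=\mathbb EW\ge cn\tau^2$. Because $\Delta\le C$, a large $C_0$ also ensures $\bar w\ge2$.

Put $g_k^\circ=A_kd(s_k)$, so that $\mathbb E|g^\circ|^2=\bar w\Delta^2$. Let

$$T_0=\frac{\bar w^{1/2}\Delta}{12\sqrt{px}},\qquad\mathcal K=\{k:\ |u_k|+|\xi_k|>T_0\}.$$

We claim that each of the following fails with probability at most $CB/\Delta^2$:

1. $\bar w/2\le W\le2\bar w$ and $|g^\circ|^2\ge\bar w\Delta^2/2$;
2. $|g-g^\circ|^2+|u-g^\circ|^2\le\bar w\Delta^2/400$;
3. $\sum_{k\in\mathcal K}|g_k^\circ|^2\le\bar w\Delta^2/400$;
4. $\|b^\lambda-b^h\|\le2\Delta$.

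In item 1, both $W$ and $|g^\circ|^2$ are sums of bounded, independent, nonnegative variables. Their variances are at most $C$ times their means, and Chebyshev's inequality applies.

In item 2, the left hand side has mean at most $C\bar w\lambda^{2m}+C/n\le C\bar w\lambda^{2m}$, by (3.5), and Markov's inequality applies. Item 4 follows in the same way from (3.5) and $\|d\|\le\Delta+C/n$.

For item 3, note that

$$|u_k|+|\xi_k|\le C\Big(1+\|\delta\|_\infty+\sum_{i\text{ in group }k}|\varepsilon_i|\Big).$$

The right hand side is independent of $A_k$ and has bounded second moment. So the sum in item 3 has mean at most $C\bar w\Delta^2/T_0^2$. The probability of failure is therefore at most $C/T_0^2\le CB/\Delta^2$. This proves the claim.

Items 1–3 are $\mathcal G$-measurable. When they hold, $|g|\ge\bar w^{1/2}\Delta/2$, and so $T\ge T_0$. Moreover, $|u-g|\le|g|/5$ and $\sum_{k\in\mathcal K}|g_k|^2\le|g|^2/25$. Then (6.2) gives

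$$\mathbb E[S\mid\mathcal G]\ge|g|^2-\sum_{k\in\mathcal K}|g_k|^2-|g|\,|u-g|>\tfrac34|g|^2 .$$

By (6.3), the first condition in (6.1) then fails with conditional probability at most $e^{-x}$. The other two conditions follow from items 1–4. Finally, (3.3) gives $\Delta^2e^{-x}\le Ch^{2m}(\lambda/h)^{2m}\le CB$. This proves (6.4). $\square$

## 7. Clipped sums

Pairing loses a constant fraction of the information. To get the exact constant, we use the observations individually and estimate the variance of the test statistic.

**Proof of Lemma 4.** Constants may now depend on $q$ and $\eta$. All $o(\cdot)$ terms are nonrandom, and uniform in $\beta$ and in the error law.

*The rule.* Sums run over the $N\sim n(q-1)/q$ indices not used by the pilot. Their time points form the regular grid. Put

$$\lambda^{2m}=\max\{(n\tau^2)^{-1},h_*^{2m}\},\qquad x=\log\frac h\lambda,\qquad B=\frac{2x}{N\tau^2}.$$

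For large $n$, we have $\nu/\log(1+\nu)\le(h/\lambda)^{2m}\le\nu$. Therefore

$$x\to\infty,\qquad B\sim\frac q{q-1}\,\frac\Phi m\to0,\qquad\lambda^{2m}=o(B). \tag{7.1}$$

Let $\zeta_i=\Sigma^{-1}(X_i-\mu)^\top$, and consider the residuals

$$e_i=Y_i-X_i\tilde b^h(t_i)=\varepsilon_i+X_i\delta(t_i).$$

With $H=\|D\|_N$ and $T=H/(\eta\sqrt B)$, define

$$S=\frac1N\sum_iD(t_i)^\top\zeta_i\,\psi_T(e_i),\qquad U^2=\frac1N\sum_i|D(t_i)|^2\,\psi_T(e_i)^2 .$$

We set $\hat h=\lambda$ if $H>0$ and

$$S\ge(1-\eta)H^2,\quad U\le(1-3\eta)\frac{H^2}{\sqrt B},\quad\|D\|_\infty\le B^{-3/8}H,\quad\|b^\lambda-b^h\|\le2H, \tag{7.2}$$

and $\hat h=h$ otherwise.

*Conditional moments.* Let $\mathcal G$ be generated by the errors and the pilot predictors. Given $\mathcal G$, the terms of $S$ are independent. The variables $\bar e_i=|\varepsilon_i|+\kappa|\delta(t_i)|$ are $\mathcal G$-measurable, and $|e_i|\le\bar e_i$.

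The matrix $\Sigma$ is diagonal. To compute the conditional mean of $\zeta_{ij}\psi_T(e_i)$, condition also on the other components of $X_i$. Then use

$$\operatorname{Cov}(Z,F(Z))=\tfrac12\mathbb E\big[(Z-Z')(F(Z)-F(Z'))\big],$$

where $Z=X_{ij}$ and $Z'$ is an independent copy. This gives

$$\mathbb E[S\mid\mathcal G]=\frac1N\sum_{i,j}\theta_{ij}\,D_j(t_i)\,\delta_j(t_i),\qquad0\le\theta_{ij}\le1, \tag{7.3}$$

with $\theta_{ij}=1$ whenever $\bar e_i\le T$. This is the only place where independence of the components is used. Since $\mathbb E[\zeta_i\zeta_i^\top]\le\tau^{-2}I$, we also have

$$\operatorname{Var}[S\mid\mathcal G]\le\frac{\bar U^2}{N\tau^2},\qquad\text{where }\ \bar U^2=\frac1N\sum_i|D(t_i)|^2\min\{\bar e_i,T\}^2 . \tag{7.4}$$

Moreover, $\bar e_i\le|e_i|+2\kappa|\delta(t_i)|$, so that

$$U\le\bar U\le U+2\kappa\|D\|_\infty\|\delta\|_N. \tag{7.5}$$

*The first bound.* Condition on $\mathcal G$. Suppose that $\|\delta\|_N<\eta H$ and that (7.2) has positive conditional probability. Since $D$ and $\bar U$ are $\mathcal G$-measurable, (7.2) and (7.5) give

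$$\|D\|_\infty\le B^{-3/8}H,\qquad\bar U\le(1-3\eta+o(1))H^2/\sqrt B .$$

By (7.3), $\mathbb E[S\mid\mathcal G]\le\eta H^2$. Because $|\zeta_i|\le2\kappa/\tau^2$, the centered terms of $S$ are bounded by

$$\frac{C\|D\|_\infty T}{N\tau^2}\le CB^{1/8}\,\frac{H^2}{BN\tau^2}.$$

For large $n$, Bernstein's inequality now yields

$$\mathbb P\big[S\ge(1-\eta)H^2\mid\mathcal G\big]\le\exp\Big(-\frac{(1-2\eta)^2}{(1-3\eta)^2+o(1)}\cdot\frac{BN\tau^2}2\Big)\le e^{-x}=\frac\lambda h .$$

So, whenever $\|\delta\|_N<\eta H$, the event $\hat h=\lambda$ has conditional probability at most $\lambda/h$. The last condition in (7.2) and (3.4) then give

$$\mathbb E\|b^{\hat h}-b^h\|^2\le4\eta^{-2}\,\mathbb E\|\delta\|_N^2+4(\lambda/h)\,\mathbb EH^2\le Cr(h,\beta).$$

With Lemma 1, this proves the first bound.

*The second bound.* By (3.6) and (7.1), it suffices to show that

$$\Delta^2\,\mathbb P[\hat h=h]\le(1-10\eta)^{-2}\sigma^2B+o(B). \tag{7.6}$$

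We may assume $\Delta^2\ge\sigma^2B$. By (3.2) and (3.3),

$$\|d\|_\infty^2\le\|d\|^2+2\|d\|\,\|d'\|\le C\Delta,\qquad\text{so that}\qquad\|d\|_\infty\le CB^{-1/4}\Delta .$$

Let $F\in\mathcal G$ be the event that

$$\|D-d\|_N+\|\delta-d\|_N\le\eta^2\Delta,\qquad\|D\|_\infty\le\tfrac12B^{-3/8}\Delta,\qquad\frac1N\sum_i|d(t_i)|^2\varepsilon_i^2\le(1-10\eta)^2\frac{\Delta^4}B .$$

By (3.5) and (7.1), the first condition fails with probability $o(B)/\Delta^2$. So does the second, because $\mathbb E\|D-d\|_\infty^2\le C\lambda^m=o(B^{1/2})$. The left hand side of the third has mean $\sigma^2\Delta^2$. Hence

$$\Delta^2\,\mathbb P[F^c]\le(1-10\eta)^{-2}\sigma^2B+o(B). \tag{7.7}$$

It remains to show that, on $F$, the conditions (7.2) fail with probability $o(B)/\Delta^2$.

On $F$ we have $|H-\Delta|\le\eta^2\Delta$, so the third condition in (7.2) holds. By (3.5), the fourth fails on $F$ with probability $o(B)/\Delta^2$.

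For the second, put $E^2=N^{-1}\sum_i|d(t_i)|^2\bar e_i^2$. On $F$, for large $n$,

$$E\le(1-10\eta)\frac{\Delta^2}{\sqrt B}+\kappa\|d\|_\infty\|\delta\|_N\le(1-9\eta)\frac{\Delta^2}{\sqrt B}.$$

Consequently,

$$U\le\bar U\le E+T\|D-d\|_N\le(1-7\eta)\frac{\Delta^2}{\sqrt B}\le(1-3\eta)\frac{H^2}{\sqrt B}, \tag{7.8}$$

which is the second condition.

For the first, let $\mathbf 1_{\mathcal I}$ be the indicator of the time points with $\bar e_i>T$. On $F$,

$$\|D\mathbf 1_{\mathcal I}\|_N\le E/T+\eta^2\Delta\le2\eta H,\qquad\|\delta-D\|_N\le2\eta^2H .$$

So (7.3) gives $\mathbb E[S\mid\mathcal G]\ge(1-6\eta^2)H^2\ge(1-\eta/2)H^2$. Next, $\mathbb E\bar e_i^2\le C$. The second inequality in (7.8), together with (3.5), therefore gives

$$\mathbb E[\bar U^2\mathbf 1_F]\le C\Delta^2+C\Delta^2\lambda^{2m}/B\le C\Delta^2 .$$

By (7.4) and Chebyshev's inequality,

$$\mathbb P\big[F,\ S<(1-\eta)H^2\big]\le\frac C{N\tau^2\Delta^2}=\frac{CB}{2x\Delta^2}=\frac{o(B)}{\Delta^2}.$$

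Combined with (7.7), this proves (7.6) and the lemma. $\square$
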